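# Fault Tolerance Is Almost Free in Cooperative Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative federated edge learning replaces the cloud by a network of edge servers, partly to remove a single point of failure. Its existing analysis assumes that nothing fails, and known fault-tolerant aggregation methods can be polynomially slower than failure-free ones. This paper shows that the slowdown is avoidable. Suppose that any number of the $m$ servers and their links crash, at times fixed by an oblivious adversary, and that the live backhaul keeps diameter at most $D$. Each link carries one model vector per round, plus control information whose size is independent of the model. We give a protocol that computes an exact, agreed sum of the models in $D^{1+1/h}(\log m)^{O(h)}$ rounds for every integer $h\ge1$. Even without failures, $D$ rounds are necessary. Building on this protocol, we give a training algorithm for smooth non-convex losses and arbitrarily non-IID data. Under any number of crashes, its runtime matches the failure-free optimum up to a constant factor and a lower-order term.

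## 1 Introduction

Federated learning (FL) repeatedly adds up vectors held by different parties. In cloud-based and hierarchical FL [2], one central entity computes the sum, and training stops when that entity fails. Zhang, Gao, Guo and Gong [1] proposed cooperative federated edge learning (CFEL), in which edge servers aggregate over a backhaul graph. They list fault tolerance as an advantage of this design. Their theorem, however, concerns a fixed graph without failures.

We ask how much time this fault tolerance must cost. Summing along a spanning tree takes time proportional to the diameter, but each crash can force a restart. Flooding is unaffected by crashes, but it duplicates vectors, and overlapping partial sums cannot be added. Gossip survives link failures, but it is approximate, and failures can shrink its spectral gap polynomially while the diameter stays logarithmic.

Our protocol combines flooding with summation. Each partial sum is flooded inside a territory that no other partial sum uses. Only the short gaps between territories are crossed by summation, and this is a smaller instance of the same problem. The gaps are chosen at random. An adversary can therefore spoil an attempt only by destroying a noticeable share of all the choices, which it cannot do often.

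The contributions are as follows.

- We give an exact all-reduce that tolerates any number of server and link crashes in $D\cdot m^{o(1)}$ rounds (Theorem 1). For polylogarithmic diameter, this reduces the worst-case time from polynomial to polylogarithmic in $m$.
- For link failures and sufficiently large models, we make the protocol deterministic, so that it also withstands adaptive adversaries (Corollary 1).
- We show that $p$ training steps need only $O(Dp)$ backhaul rounds plus a lower-order term, with no assumption on data heterogeneity (Theorem 2). The leading term matches the failure-free lower bound.

## 2 Related Works

**Table 1.** Rounds for one aggregation with one vector per link per round, omitting polylogarithmic factors. Earlier results are translated to this model. Here $f$ counts failed links, $\xi$ is the accuracy, and $\chi$ is a Laplacian condition number.

| Method | Exact | Server crashes | Rounds |
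|---|---|---|---|
| Spanning tree with restarts | yes | yes | $(f+1)D$ |
| Broadcasting every input | yes | yes | $D+m$ |
| Duplicate-insensitive sketches [8] | no | yes | $D+\xi^{-2}$ |
| Accelerated gossip [7] | no | no | $\sqrt\chi$ |
| Fault-tolerant summation [10] | yes | except the root | $D+\sqrt{fD}$ at best |
| This paper, for any fixed $h$ | yes | yes | $D^{1+1/h}$ |

Optimal failure-free training times are studied in [3], [4], [5]. Time-varying graphs rule out accelerated gossip in general [6], although a permanent connected subgraph restores it [7]. These rates are spectral, and $\chi=\Omega(m)$ already when the surviving graph is a binary tree. Edge FL systems such as [22] repair their aggregation trees after failures. Su and Vaidya [11] study which objectives remain attainable when agents fail.

The closest work is by Chen, Yu, Zhao and Gibbons [9] and Zhao, Yu and Chen [10], whose correctness requirement and oblivious adversary we adopt. In a local-broadcast model, [10] shows that summing scalars in time $bD$ costs about $1+f/b$ bits per node. Applied to models, that protocol sends this many vectors per node. Our result shows that for long vectors the polynomial cost can be confined to control information.

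Several ingredients are borrowed:

- Merging partial results follows distributed spanning-tree algorithms [12], and eliminating edges by random matchings follows [13].
- Our random partition is a variant of exponential-shift clustering [14].
- Evading oblivious deletions by random choices is standard in dynamic graph algorithms [15], [16]. Lemma 2 is a weighted-majority argument [17].
- Random leaders [18], stored gradients [19] and the analysis of normalized steps [20] are also known.

The new parts are the recursion over territories, its potential function, and the mass rule that protects partial sums from crashes.

## 3 System Model and Problem Formulation

There are $m\ge2$ edge servers, named $1,\dots,m$. Server $i$ serves $n_i$ of the $n$ devices, and $f_i:\mathbb R^d\to\mathbb R$ is the average of their losses. Put
$$w_i=\frac{n_i}{n},\qquad F_A=\sum_{i\in A}w_if_i,\qquad F=F_{[m]},\qquad \ell=\lfloor\log_2m\rfloor+1,\qquad \gamma=\frac1{16\ell}.$$
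The letter $C$ denotes an absolute constant.

**Communication.** The backhaul works in synchronous rounds. In each round, a server may send one vector and $O(m^2\log m)$ control bits over each link. If the model has at least that many bits, a round costs the same as a gossip step of [1], up to a constant. For scale, the experiments in [1] use $m=8$ and several million parameters. In our protocols, control decisions never depend on the values of the vectors.

**Failures.** A *failure pattern* is a sequence of graphs $G_0\supseteq G_1\supseteq\cdots$, where $G_t$ consists of the servers and links alive after round $t$. In round $t$, messages on links of $G_t$ arrive, and messages on links outside $G_{t-1}$ are lost. For a link that fails in round $t$, the pattern specifies which directions still deliver. A crashed server loses everything it stores, and its devices become unreachable. Servers know $m$ and a bound $D\le m$, but need not know the topology.

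**All-reduce.** Each server $i$ has an input vector $y_i$. All servers alive at the end must output the same pair $(A,S)$, where
$$S=\sum_{i\in A}y_i\quad\text{and}\quad A\text{ contains every server alive at the end.}\tag{1}$$

**Learning.** The goal is an approximately stationary point of $F_A$, for a set $A$ that contains all survivors. Remark 1 relates this goal to $F$.

## 4 Algorithm Design

### 4.1 Rooted Collection

The main subroutine is $\mathrm{Collect}_h(U,o,R)$. It has participants $U$, a root $o$ and a radius $1\le R\le m$. It uses only links inside $U$ and lasts a fixed number $T_h(R)$ of rounds. Some participants are *sources* and hold vectors. Every partial sum carries a label listing its inputs, and the root maintains a pair $(A,S)$ with $S=\sum_{i\in A}y_i$.

A run *succeeds* if, at its end, $A$ contains every source within distance $R$ of $o$ in the live graph induced on $U$. Nothing is required if the root crashes or does not participate.

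To *flood* an item in a set, every member that holds it forwards it in every round. A flood of $R$ rounds crosses every path of length at most $R$ in that set that stays alive throughout.

In a *survey*, the participants exchange greetings for one round. They then flood their neighbor lists and status reports for $R$ rounds. The root forms the graph whose nodes are those it heard from and whose links are those listed by both ends. Its *view* is the subgraph induced by the ball of radius $R$ around itself in that graph.

A run consists of a survey followed by *attempts*. In an attempt, the root floods a plan for $R$ rounds, the recipients carry it out, and all participants take a new survey. We write $K$ for the view before an attempt, $K'$ for the view after it, and $d_K$ for distance in $K$. Unused attempts idle for the same duration and still end with a survey.

### 4.2 Algorithm Description

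**The base case.** Let $Z^K_t(v)$ count the $t$-step walks from $v$ to $o$ in $K$, where a step may stay in place. A *walk attempt* works as follows.

1. For each $1\le t\le R$ and each $v$ with $Z_t^K(v)>0$, the root independently chooses a successor $u$ among $v$ and its neighbors, with probability $Z^K_{t-1}(u)/Z^K_t(v)$.
2. The selected sources inject their vectors. With $t$ steps remaining, each node passes the sum it holds to its successor for $t$.

$\mathrm{Collect}_1$ performs $\ell R+\lceil\log_2(6m/\gamma)\rceil$ walk attempts. Each selects the *pending* sources, meaning those in the view but not yet in $A$.

**The recursive case.** For $h\ge2$, set
$$r=\lceil R^{1-1/h}\rceil,\qquad s=24r/\gamma,\qquad R_0=\lceil s\ln(6m/\gamma)\rceil,$$
$$R'=\min\{m,R_0+2r\},\qquad P=\lceil256\ell^3\ln(4\ell^2m^3)\rceil.$$

A *token* is a partial sum stored at one node, its *home*. It has an integer *mass*, which is at most its number of inputs. Different tokens have different homes and disjoint inputs. The root knows the description of each token, but not its vector.

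In stage $j$, a token is *active* if its mass lies in $[2^j,2^{j+1})$ and its home is in the view. At level $\rho$, its *territory* is the ball of radius $\rho$ around its home in the view. A *contact* is an unordered pair of nodes at distance at most $2r$ that lie in the territories of two different active tokens. The contacts form a multigraph on the active tokens.

> **Algorithm 1: $\mathrm{Collect}_h$ for $h\ge2$.** Repeat the following *pass* $\lceil\log_{4/3}(6m/\gamma)\rceil$ times.
>
> 1. Discard all tokens. Make each pending source a token of mass 1, with itself as home.
> 2. For each stage $j=0,\dots,\ell-1$:
>    - For each level $\rho=0,r,\dots,(\lceil R/r\rceil-1)r$, perform $P$ merge attempts. If a contact then remains, abort the pass.
>    - At most one token is now active. In one more attempt, its home floods it for $R$ rounds. The root adds it to $(A,S)$ if it arrives.

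At level $\rho$, active homes are more than $2\rho$ apart, so territories are disjoint. This is clear for $\rho=0$. It persists within a level, because views only shrink (Lemma 1) and no token becomes active during a stage.

If two homes were at a distance in $(2\rho,2\rho+2r]$, the two nodes at distance $\rho$ from the ends of a shortest path would form a contact. Removing all contacts therefore establishes the claim for the next level. After the last level, active homes are more than $2R$ apart, so the view contains at most one.

> **Algorithm 2: a merge attempt.**
>
> 1. *Choose contacts.* Group the contacts by the power of two $\theta$ for which the larger degree of their two tokens lies in $(\theta/2,\theta]$. Let $E'$ be the largest group. Split it greedily into $2\theta$ matchings, some possibly empty, and choose one, $M$, uniformly. The *gate* of a matched token is its end of the contact.
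> 2. *Choose districts.* For each $c\in K$, draw $u_c=-s\ln X_c$, with independent $X_c\sim\mathrm{Exp}(1)$. Assign each node $v$ to the center $c$ that maximizes $u_c-d_K(c,v)$. The nodes assigned to one center form a *district*. The root floods these choices as the plan.
> 3. Each matched token is flooded in its territory for $R$ rounds.
> 4. In parallel, each district runs $\mathrm{Collect}_{h-1}$ with its center as root and radius $R'$. Its sources are the gates that received their token.
> 5. Each center floods its result in its district for $R'$ rounds. Each gate that receives a result containing its own token floods that result in its territory for $R$ rounds. Homes store what they receive and report its label in the survey.
> 6. A contact of $M$ *succeeds* if both homes report the result of the same center. If more than $\gamma|M|$ contacts fail, the root rejects the attempt and no token changes.
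> 7. Otherwise, for each center with a successful contact, its result replaces all the tokens it contains. The tokens of its successful contacts are its *members*. The other tokens it contains are *forfeited*. The new mass is the total mass of the members. The new home is the home of one member, drawn with probability proportional to mass.

The greedy split exists because a contact of $E'$ shares a token with at most $2\theta-2$ others. Each token has at most one gate, so no input is counted twice. A forfeited token stays in the sum but adds no mass. A new token has at least two members, so it belongs to a later stage. Territories are disjoint, and so are districts, so each node forwards at most one vector per round. Plans and reports fit in $O(m^2\log m)$ bits.

### 4.3 Removing the Root

In an *election*, each server draws a rank uniformly from $[m^2]$. For $D$ rounds it forwards the smallest (rank, name) pair it has seen, with any attached value. The procedure $\mathrm{Agree}(\delta)$ holds $\ell+\lceil4\ln(1/\delta)\rceil$ elections. In each, a server attaches its current value and then adopts the value of the winner it sees.

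> **Algorithm 3: AllReduce.** Repeat the following *epoch* $\ell+\lceil5\ln(2/\delta)\rceil$ times. Then run $\mathrm{Agree}(\delta/2)$ on the stored results.
>
> 1. Hold an election. Servers that see the same winner run $\mathrm{Collect}_h$ together, with that winner as root and radius $D$.
> 2. Each root floods its pair $(A,S)$ in its group for $D$ rounds.
> 3. All servers flood their names for $D$ rounds. A server stores the pair it received if $A$ contains every name it heard.

### 4.4 The Training Algorithm

Calling AllReduce in every step would already be nearly optimal. To obtain constant overhead, we normally use one walk attempt per step and reuse old gradients for the servers it misses.

Let $g_i(x)$ average $\tau$ stochastic gradients from each device of server $i$. For a target of $p$ steps, put
$$J=\ell+\lceil\ln(2/\delta)\rceil,\qquad p_0=\lceil p/J\rceil,\qquad \Lambda=\ln(mp/\delta),$$
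$$Q=\min\{p_0,\lceil1+\sqrt{2p_0}+4D\ln m\rceil\}.$$

A leader stores a set $A$ and the sum $S=\sum_{i\in A}w_ig_i(x_{t-a_i})$, where $a_i$ is the *age* of the last gradient received from server $i$. A *refresh* recomputes $(A,S)$ from current gradients and resets all ages to zero. It does so by running $\mathrm{Collect}_h$ with radius $D$ for $O(\Lambda)$ repetitions, each on the sources not yet collected.

> **Algorithm 4: resilient training.** Run $33J$ *terms*. Each has a fixed length, sufficient for $p_0$ steps and $Q$ refreshes.
>
> 1. Hold an election and run Agree on the winner's name. That server is the leader.
> 2. Starting from the common model, the leader takes $p_0$ steps and announces each operation by flooding. In step $t$:
>    - It floods $x_t$, and each server obtains $g_i(x_t)$ from its devices.
>    - In the first step of the term, it refreshes. In later steps, it updates $S$ by one walk attempt of radius $D$. In this attempt, each $i\in A$ injects $w_i$ times the difference between $g_i(x_t)$ and its last received gradient. If afterwards $\sum_{i\in A}w_ia_i>1$, the leader refreshes.
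>    - It sets $x_{t+1}=x_t-\eta S/\|S\|$, with no move if $S=0$.
> 3. A leader that would need more than $Q$ refreshes gives up. A leader that finishes floods the new model and step count.
> 4. The servers run Agree on their model and step count. The term is *committed* if the new pair is adopted.

### 4.5 Runtime Analysis

A walk attempt takes $3R+1$ rounds, so $T_1(R)=O(\ell R^2)$. Algorithm 1 makes $O(\ell^6R^{1/h})$ attempts, each taking $O(R+R')+T_{h-1}(R')$ rounds. Since $R'=O(\ell^2R^{1-1/h})$, we have $(R')^{h/(h-1)}=O(\ell^4R)$. Induction on $h$ gives
$$T_h(R)\le(C\ell^{10})^hR^{1+1/h}.\tag{2}$$

Algorithm 4 attempts $33Jp_0=O(p+\Lambda)$ steps, each using $O(D)$ rounds outside refreshes. It makes at most $33JQ$ refreshes of $O(\Lambda T_h(D))$ rounds and $66J$ calls to Agree of $O(\Lambda D)$ rounds. Its total number of backhaul rounds is therefore at most
$$O(Dp)+\Gamma D\min\{p,\sqrt p+D\},\qquad \Gamma=(C\Lambda)^{10h+3}D^{1/h}.\tag{3}$$

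## 5 Correctness and Convergence Analysis

### 5.1 Assumptions

**Assumption 1 (Oblivious failures).** The failure pattern is fixed before any random choice is made. It may depend on the algorithm and on the losses.

**Assumption 2 (Live diameter).** Every $G_t$ is nonempty and connected, with diameter at most $D$.

**Assumption 3 (Losses).** Each $f_i$ is $L$-smooth and bounded below. We write $\Delta=\sum_iw_i\,(f_i(x_0)-\inf f_i)$.

**Assumption 4 (Gradients).** Stochastic gradients use independent samples, are unbiased for the device's loss, and have variance at most $\sigma^2$.

There is no bound on the number of failures. Lemmas 1–5 use only Assumption 1, and concern runs whose root stays alive.

### 5.2 Aggregation Results

**Lemma 1 (Views).**

(a) The views of a run of Collect do not depend on the random choices of that run.

(b) Each view contains the live ball of radius $R$ around $o$ in $U$ at the end of its survey. Moreover, $K'\subseteq K$.

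(c) Every node of $K'$ received the plan, and all of $K'$ was alive while the plan was carried out.

*Proof.* Surveys occur at fixed times and all participants take part, which gives (a). Reports from the live ball reach the root, and its links carry greetings in both directions. This gives the first claim of (b).

Every link of $K'$ carried a greeting, so it was alive at all times before that survey. Every node of $K'$ is joined to $o$ by at most $R$ such links. Hence the plan reached it, and $K'$ lies in the live ball at the end of the previous survey. This gives (c) and the rest of (b). ∎

**Lemma 2 (Walk attempts).** A walk attempt misses a selected source $i\in K'$ with probability at most $1-Z_R^{K'}(i)/Z_R^K(i)$. Consequently, $\mathrm{Collect}_1$ fails with probability at most $\gamma/6$.

*Proof.* The transition probabilities telescope, so the vector of $i$ follows a uniformly random one of the $Z_R^K(i)$ walks. It arrives if that walk lies in $K'$.

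A source in the final live ball belongs to every view, and $1\le Z_R(i)\le m^R$. Its success ratios therefore have product at least $m^{-R}$, so at most $\ell R$ of them are below $1/2$. All the other attempts miss it with probability at most $\gamma/(6m)$. A union bound over the sources finishes the proof. ∎

In Lemmas 3–5, let $h\ge2$ and assume inductively that $\mathrm{Collect}_{h-1}$ fails with probability at most $\gamma/6$. Define
$$\Psi_K(a)=\sum_{c\in K}e^{-d_K(c,a)/s}\in[1,m].$$
For a pair $e=\{a,a'\}$ with $a<a'$, put $\varphi_K(e)=1+\ln\Psi_K(a)$ if $e$ is a contact in $K$, and $\varphi_K(e)=0$ otherwise. The potential is
$$\Phi=\sum_e\varphi_K(e).$$

Let $\lambda_e=\varphi_K(e)-\varphi_{K'}(e)$, where both terms refer to the tokens that existed before the attempt. Since $K'\subseteq K$, we have $\lambda_e\ge0$. This quantity measures the damage that failures do to $e$. By Lemma 1(a), it does not depend on the random choices of the attempt.

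**Lemma 3 (Failure requires damage).** Given the past and $M$, each contact $e\in M$ fails with probability at most $\lambda_e+\gamma/2$.

*Proof.* See Appendix A. ∎

**Lemma 4 (Contraction).** Given the past, a merge attempt leaves a potential $\Phi^+$ with $\mathbb E\Phi^+\le(1-1/(256\ell^3))\Phi$. Consequently, a pass aborts with probability at most $1/4$.

*Proof.* See Appendix B. ∎

Merging creates a second risk, because a single crash can now destroy many inputs. The choice of homes in step 7 controls this risk.

**Lemma 5 (Progress of a pass).** If a pass starts with $N$ pending sources and ends with $N^+$, then $\mathbb EN^+\le3N/4$.

*Proof.* See Appendix C. ∎

After all passes, the expected number of pending sources is at most $\gamma/6$. If none is pending, the run succeeds by Lemma 1(b). This closes the induction: for every $h$, $\mathrm{Collect}_h$ fails with probability at most $\gamma/6$.

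**Lemma 6 (Elections).** Let Assumptions 1 and 2 hold. Fix disjoint time intervals, each beginning with an election. In all but at most $\ell$ of them, the following has probability at least $1/4$ given the past: the overall winner outlives the interval, and all live servers see it as the winner. Consequently, $\mathrm{Agree}(\delta)$ leaves all live servers with the same one of the initial values, with probability at least $1-\delta$.

*Proof.* At most $\ell$ intervals lose more than half of their live servers. In any other interval, the ranks are distinct with probability at least $1/2$. Given this, the winner is uniform and survives with probability at least $1/2$. A surviving winner reaches everyone by Assumption 2. In Agree, one such election makes all values equal, and later elections preserve equality. ∎

**Theorem 1 (All-reduce in nearly diameter time).** Let Assumptions 1 and 2 hold. For every integer $h\ge1$ and every $0<\delta\le1/2$, Algorithm 3 satisfies (1) with probability at least $1-\delta$ and takes
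$$O\!\left((C\ell^{10})^h\,D^{1+1/h}\log(m/\delta)\right)$$
rounds. For a suitable $h$, this is at most
$$D\cdot e^{O(\sqrt{\ln D\,\ln\ell})}\,\ell^{O(1)}\log(1/\delta)=D\cdot m^{o(1)}\log(1/\delta).$$

*Proof.* Every stored pair satisfies $S=\sum_{i\in A}y_i$. Its set contains all final survivors, because their names are heard in step 3.

Suppose that in some epoch the overall winner survives and its Collect succeeds. By Assumption 2, $A$ then contains every server alive when Collect ends. Only such servers can send their names in step 3. Hence every live server receives and stores this pair.

By Lemma 6, all but $\ell$ epochs have this outcome with conditional probability at least $\frac14(1-\gamma/6)\ge\frac15$. So with probability at least $1-\delta/2$, every live server enters Agree holding a valid pair. Agree then makes the pairs equal with probability at least $1-\delta/2$.

The round count follows from (2). For the last bound, take $h=\lceil\sqrt{\ln(2D)/\ln\ell}\,\rceil$. ∎

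**Corollary 1 (Adaptive link failures).** Suppose that only links fail, Assumption 2 holds, and $d$ is at least a fixed polynomial in $m$. Then there is a deterministic all-reduce that takes $D\cdot m^{o(1)}$ rounds and is correct for every failure pattern. It sends three vectors and $\mathrm{poly}(m)$ control bits per link per round.

*Proof.* Let $T=T_h(D)$, with $h$ as above. There are at most $(4T+2)^{m^2}$ failure patterns on $T$ rounds. Choose an even $N=\mathrm{poly}(m)$ such that $2^N$ exceeds this number, and consider $N$ independent parallel copies of $\mathrm{Collect}_h([m],1,D)$.

For a fixed pattern, at least half of the copies fail with probability at most $2^N16^{-N/2}=2^{-N}$. By a union bound, some fixed outcome of the random choices makes more than half succeed for every pattern. Fix that outcome.

Each server splits its vector into $N/2$ blocks and encodes them into $N$ blocks with a Reed–Solomon code, one block per copy. If $d\ge N$, the total size is at most $3d$. The code is linear, so any $N/2$ successful copies determine the sum. The root recognizes them from their labels, decodes, and floods the sum. ∎

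### 5.3 Convergence Results

**Lemma 7 (Refreshes are rare).** Given that all live servers follow the same leader and that it outlives its term, it needs at most $Q$ refreshes with probability at least $1/2$.

*Proof.* See Appendix D. ∎

**Theorem 2 (Convergence under any number of crashes).** Let Assumptions 1–4 hold, let $0<\delta\le1/2$, and set $\eta=\sqrt{\Delta/(Lp)}$. There is an event of probability at least $1-\delta$, independent of the gradient noise, on which Algorithm 4 commits at least $p$ steps. On this event, the sets used in these steps satisfy $A_0\supseteq A_1\supseteq\cdots$ and contain all survivors, and
$$\frac1p\sum_{t=0}^{p-1}\mathbb E\|\nabla F_{A_t}(x_t)\|\le\frac72\sqrt{\frac{L\Delta}{p}}+\frac{2\sigma}{\sqrt{n\tau}}.\tag{4}$$
The expectation is over the gradient noise. The algorithm uses $O(p+\Lambda)$ device-to-edge rounds, and its backhaul rounds are bounded by (3). If only links fail, then $F_{A_t}=F$, and $\Delta$ may be replaced by $F(x_0)-\inf F$.

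*Proof.* Call a term *good* if the overall winner of its first election outlives the term and needs at most $Q$ refreshes. By Lemmas 6 and 7, at least $32J$ terms are each good with conditional probability at least $1/8$. A Chernoff bound shows that fewer than $J$ are good with probability at most $e^{-9J/8}\le\delta/2$.

With $O(\Lambda)$ repetitions each, all refreshes and all calls to Agree succeed with probability at least $1-\delta/2$. Every good term is then committed, which gives at least $Jp_0\ge p$ steps. The set produced by a refresh contains every server alive at its end, and only servers alive at its start. The sets are therefore nested and contain all survivors.

Now condition on all random choices of the protocol. This fixes the committed steps, their sets and their ages. Let $e_t=S_t-\nabla F_{A_t}(x_t)$.

Each step has length at most $\eta$, so staleness contributes at most $L\eta\sum_{i\in A_t}w_ia_i\le L\eta$ to $\|e_t\|$. The noise terms of different servers are uncorrelated, by independence within a step and by the tower property across steps. Their weighted sum has second moment at most $\sum_iw_i^2\sigma^2/(n_i\tau)=\sigma^2/(n\tau)$. Thus
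$$\mathbb E\|e_t\|\le L\eta+\sigma/\sqrt{n\tau}.$$

Put $V_A=\sum_{i\in A}w_i(f_i-\inf f_i)$. This function is nonnegative and $L$-smooth, has gradient $\nabla F_A$, and can only decrease when $A$ shrinks. Also,
$$\langle\nabla F_{A_t}(x_t),S_t/\|S_t\|\rangle\ge\|\nabla F_{A_t}(x_t)\|-2\|e_t\|,$$
which remains true for $S_t=0$ if the left side is read as zero. Taking $A_p=A_{p-1}$, we obtain
$$V_{A_{t+1}}(x_{t+1})\le V_{A_t}(x_t)-\eta\|\nabla F_{A_t}(x_t)\|+2\eta\|e_t\|+L\eta^2/2.$$

Summing over $t$ bounds the left side of (4) by $\Delta/(\eta p)+5L\eta/2+2\sigma/\sqrt{n\tau}$. The choice of $\eta$ gives (4). If no server crashes, use $F-\inf F$ in place of $V_A$. ∎

Following the runtime model of [1], let $t_c$, $t_d$ and $t_e$ be the times for one stochastic gradient, one device-to-edge round and one backhaul round.

**Corollary 2 (Runtime).** Take $p=\lceil49L\Delta/\xi^2\rceil$ and $\tau=\max\{1,\lceil16\sigma^2/(n\xi^2)\rceil\}$. Then the right side of (4) is at most $\xi$. If $p\ge\Gamma(\Gamma+D)$, which holds for all sufficiently small $\xi$, the runtime is
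$$O\!\left(\frac{L\Delta}{\xi^2}\left[\Big(1+\frac{\sigma^2}{n\xi^2}\Big)t_c+t_d+D\,t_e\right]\right).\tag{5}$$
For every $\xi^2\le L\Delta$, the runtime is at most $\Gamma$ times (5).

*Proof.* Substitute into (3) and (4). ∎

### 5.4 Comparison of Complexity

- **Failure-free aggregation.** On every graph of diameter $D$, information needs $D$ rounds to cross. Theorem 1 is therefore optimal up to a factor $m^{o(1)}$.
- **Failure-free training.** Lu and De Sa [3] consider zero-respecting algorithms, with $\Delta=F(x_0)-\inf F$ and one gradient per worker per iteration. They prove that some networks with $n$ workers and diameter $D$ require $\Omega(L\Delta\sigma^2/(n\xi^4)+DL\Delta/\xi^2)$ iterations. The noise and backhaul terms of (5) have exactly these orders.
- **CE-FedAvg.** Under link failures, replace the gossip step of [1] by AllReduce of the weighted edge models. The iterates are then those of hierarchical FL with a reliable cloud. This is the case $\zeta=0$, which is the most favorable one in the analysis of [1].

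### 5.5 Discussions

**Remark 1 (Accuracy lost with the data).** Suppose that the crashed clusters have total weight $\alpha<1$. Assume also the inter-cluster divergence bound of [1], namely $\sum_iw_i\|\nabla f_i-\nabla F\|^2\le\epsilon^2$. Applying Cauchy–Schwarz separately on $A$ and on its complement gives
$$\|\nabla F(x)\|\le\frac{\|\nabla F_A(x)\|}{1-\alpha}+\epsilon\sqrt{\frac{\alpha}{1-\alpha}}.$$

A standard two-point argument shows that the last term is unavoidable, including its constant. Give the survivors the loss $Lx^2/2$. Give the other clusters, which crash at once, the loss $Lx^2/2\pm\epsilon x/\sqrt{\alpha(1-\alpha)}$. The survivors cannot learn the sign, and the two global gradients differ by $2\epsilon\sqrt{\alpha/(1-\alpha)}$ everywhere.

**Remark 2 (Role of the assumptions).** The control bits are a substantive part of the model, since the scalar lower bounds of [9], [10] indicate that fast protocols cannot make them polylogarithmic. Obliviousness also matters when servers crash. Problem (1) contains consensus, and zero-error consensus against adaptive crashes needs polynomially many rounds even on a complete graph [21].

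**Remark 3 (Limitations).** We do not know whether the subpolynomial factor in Theorem 1 can be made polylogarithmic for all $D$. The constants and logarithmic powers are large, so the results concern complexity rather than immediate practical speed. Asynchrony and Byzantine servers are not covered.

## 6 Conclusion

As long as the live backhaul keeps diameter $D$, cooperating edge servers can aggregate large models exactly in $D\cdot m^{o(1)}$ rounds, however many servers and links crash. Over a long training run, the overhead falls to a constant factor. Up to that factor, the only cost of crashes is the data that disappears with them.

## Appendix A: Proof of Lemma 3

If $e=\{a,a'\}$ is not a contact in $K'$, then $\lambda_e\ge1$ and there is nothing to prove. Otherwise, both homes lie in $K'$, each is within $K'$-distance $\rho$ of its gate, and $d_{K'}(a,a')\le2r$. The paths from the homes to the gates lie in their territories. By Lemma 1(c), the floods between these homes and their gates work in both directions.

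For $c\in K'$ with $d_{K'}(c,a)\le R_0$, let $B_c$ be the event
$$u_c-d_{K'}(c,a)>4r+u_{c'}-d_K(c',a)\qquad\text{for all }c'\in K\setminus\{c\}.$$
Suppose that $B_c$ occurs. For every $v\in K'$ and every $c'\neq c$, the triangle inequality and $d_K\le d_{K'}$ give
$$u_{c'}-d_K(c',v)\le u_{c'}-d_K(c',a)+d_{K'}(v,a).$$
We compare this with the score of $c$ in two cases.

- If $v$ lies on a shortest $K'$-path from $c$ to $a$, then $u_c-d_K(c,v)\ge u_c-d_{K'}(c,a)+d_{K'}(v,a)$.
- If $d_{K'}(v,a)\le2r$, then $u_c-d_K(c,v)\ge u_c-d_{K'}(c,a)-2r$.

In both cases $v$ is assigned to $c$. Hence both gates are joined to $c$ by paths of length at most $R'$ that lie in $K'$ and in the district of $c$.

Given $M$ and the districts, the recursive call has fixed participants, sources and failures, and it uses fresh randomness. It therefore collects both gates with probability at least $1-\gamma/6$. In that case, its result returns to both homes, their reports reach the root, and $e$ succeeds.

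It remains to bound the probability that some $B_c$ occurs. The event $B_c$ says that an exponential variable of rate $e^{-(d_{K'}(c,a)+4r)/s}$ is smaller than independent exponential variables of rates $e^{-d_K(c',a)/s}$. All these rates sum to at most $\Psi_K(a)$. The events $B_c$ are disjoint, since each determines the center of $a$. Thus
$$\Pr\Big[\bigcup_cB_c\Big]\ge e^{-4r/s}\,\frac{\Psi_{K'}(a)-me^{-R_0/s}}{\Psi_K(a)}\ge1-\ln\frac{\Psi_K(a)}{\Psi_{K'}(a)}-\frac{4r}s-me^{-R_0/s}.$$
The logarithm equals $\lambda_e$, and each of the last two terms is at most $\gamma/6$. Adding the failure probability of the recursive call proves the lemma. ∎

## Appendix B: Proof of Lemma 4

Assume that a contact exists. Degrees are at most $m^2/4$, so step 1 forms at most $2\ell$ groups. Each contact contributes at most $2\ell$ to $\Phi$. Hence $|E'|\ge\Phi/(4\ell^2)$, and it suffices to prove
$$\Phi-\mathbb E\Phi^+\ge\gamma|E'|/4.\tag{6}$$

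Let $\lambda=\sum_e\lambda_e$. Merging only removes active tokens, so $\Phi^+\le\Phi-\lambda$. This proves (6) if $\lambda\ge\gamma|E'|/4$.

Suppose instead that $\lambda<\gamma|E'|/4$. Let $N_{\rm fail}$ be the number of failed contacts in $M$. Let $Y$ be the number of successful contacts if the attempt is accepted, and zero otherwise. In both cases,
$$Y\ge|M|-N_{\rm fail}/\gamma.$$
Each contact of $E'$ lies in $M$ with probability $1/(2\theta)$. Lemma 3 therefore gives
$$\mathbb EY\ge\frac1{2\theta}\left(|E'|-\frac{\lambda+\gamma|E'|/2}{\gamma}\right)\ge\frac{|E'|}{8\theta}.$$

Each contact counted by $Y$ removes a distinct active token of degree greater than $\theta/2$. A contact has two ends, so at least $Y\theta/4$ contacts disappear. Each of them contributed at least 1 to $\Phi$, and no contribution increases. The expected decrease is thus at least $|E'|/32\ge\gamma|E'|/4$, which proves (6).

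At the start of a level, $\Phi\le\ell m^2$. After $P$ attempts, $\mathbb E\Phi\le1/(4\ell m)$, whereas $\Phi\ge1$ if a contact remains. A pass has at most $\ell m$ levels in total, so it aborts with probability at most $1/4$. ∎

## Appendix C: Proof of Lemma 5

We first bound the forfeited mass. An accepted attempt in stage $j$ forfeits at most $2\gamma|M|$ tokens, of total mass at most $4\gamma|M|2^j$. Its members have total mass at least $2(1-\gamma)|M|2^j\ge|M|2^j$.

The members' mass moves to later stages, so it totals at most $N$ over one stage. Each stage therefore forfeits at most $4\gamma N$, and the whole pass forfeits at most $4\gamma\ell N=N/4$.

Next we bound the mass lost to failures. Call a node *safe* if it belongs to the view at the end of the pass. By Lemma 1(a), the safe set is fixed before the pass begins. Let $N_s$ be the number of safe pending sources at its start.

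Let $W$ be the total mass of tokens with safe homes. In this count, a token that is delivered, forfeited or abandoned keeps its last mass and home, while the members of a merge are replaced by the new token. The new home is drawn in proportion to the members' masses, after the attempt has been accepted. A merge therefore preserves the conditional expectation of $W$. Nothing else changes $W$, so at the end of the pass $\mathbb EW=N_s$. Also $W\le N$ always.

Suppose that the pass does not abort. A token with a safe home that is neither a member of a merge nor forfeited stays active throughout its stage. It is then the only active token, and it reaches the root by Lemma 1(c). The delivered mass $H$ therefore satisfies
$$H\ge W-N/4-N\cdot\mathbf 1[\text{the pass aborts}].$$
By Lemma 4, $\mathbb EH\ge N_s-N/2$.

A token contains at least as many inputs as its mass, so $N^+\le N-H$. Only safe sources can remain pending, so $N^+\le N_s$. Averaging the two bounds gives
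$$\mathbb EN^+\le\tfrac12\left(N-N_s+N/2+N_s\right)=3N/4.\qquad∎$$

## Appendix D: Proof of Lemma 7

A step makes at most one refresh, so it suffices to prove the second bound in the definition of $Q$.

Say that a walk attempt has a *live miss* at $i\in A$ if $i\in K'$ and its vector does not arrive. Given the past, both views of the attempt are fixed. By Lemma 2, a live miss at $i$ has conditional probability at most $\ln(Z_D^K(i)/Z_D^{K'}(i))$.

The leader's views decrease, so these logarithms sum to at most $D\ln m$ along every execution. Let $B$ be the number of live misses in the term, with each miss at $i$ weighted by $w_i$. Then $\mathbb EB\le D\ln m$, so $B\le2D\ln m$ with probability at least $1/2$.

Divide the term into windows, each running from one refresh to the demand for the next. For window $j$, define:

- $k_j$, its number of walk attempts;
- $B_j$, its weighted number of live misses;
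- $\alpha_j$, the weight of the servers in its set $A$ that have left the view by its end.

By Assumption 2 and Lemma 1(b), a server that leaves the view has crashed. It appears in no later set, so $\sum_j\alpha_j\le1$. Also $\sum_jk_j\le p_0$.

The age of a server still in the view is at most its number of live misses in the window. Every other age is at most $k_j$. A demand for a refresh therefore implies
$$1<B_j+\alpha_jk_j.$$

At most $2B$ windows have $B_j>1/2$. By Cauchy–Schwarz, $\sum_j\sqrt{\alpha_jk_j}\le\sqrt{p_0}$, so at most $\sqrt{2p_0}$ windows have $\alpha_jk_j>1/2$. Including the initial refresh, the leader needs at most $1+\sqrt{2p_0}+4D\ln m$ refreshes with probability at least $1/2$. ∎
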